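\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dref}{\mathcal{D}_{\mathrm{ref}}}
\newcommand{\Rad}{\mathfrak{R}_N(\mathcal{F})}
\newcommand{\Lw}{\widehat{L}_{\mathrm{WBC}}}
\newcommand{\Lc}{L_{\mathrm{clean}}}
\newcommand{\Ec}{E_{\mathrm{clip}}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\eop}{\hfill$\square$}

\title{\LARGE \bf One-Coin Symmetrization: \\ A Short Proof of the Clean-Risk Bound for Weighted Behavioral Cloning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density-ratio weighted behavioral cloning (Weighted BC) learns a controller from partly corrupted trajectories by weighting each one with the clipped odds of a discriminator. Its main guarantee, due to Karpoora Sundara Pandian and Baheri, bounds the gap between the weighted training loss and the clean risk uniformly over all policies. The known proof passes through the symmetrization inequality and the contraction principle. This paper replaces both with one exact identity: after a fair coin is tossed for each trajectory, the sampling error of the weighted loss is a conditional mean of an ordinary, unweighted Rademacher sum. The uniform bound and the excess-risk bound follow in a few lines, with no constant weakened. Like the original argument, ours takes the discriminator to be independent of the policy data. We show that both bounds are false without this condition, and that they hold for every discriminator once its error is measured on the sample.
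\end{abstract}

\section{Introduction}

A controller trained on logged data is only as reliable as the log. When some trajectories have been corrupted, behavioral cloning (BC) imitates them along with the rest. Weighted BC \cite{source} counters this with a small set of trusted trajectories. A discriminator learns to tell that set from the log, and its clipped odds become the weights of the BC loss. The main theorem of \cite{source} says that the weighted loss then tracks the clean risk of every policy, up to sampling error, discriminator error, and clipping bias.

The substantial part of that theorem is the sampling error, which must be bounded by the Rademacher complexity of the \emph{unweighted} losses. The usual argument has two stages. Symmetrization brings in random signs, and the contraction principle then removes the weights. Our idea is to store the weights in the signs from the start. For each trajectory we toss a coin. On heads we keep the trajectory and bias its sign upward by its weight. On tails we redraw it and bias its sign downward. Overall the two biases cancel, so the sign is fair. Given the data they do not cancel, and what remains is exactly the sampling error.

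The closest earlier proof is the sketch in \cite{source}, completed by the textbook tools \cite{ledoux,bartlett}; we know of no shorter one. Relative to it, (i) we use neither the symmetrization inequality nor the contraction principle; (ii) no Rademacher average of weighted losses ever appears; and (iii) we retain its concentration step and its estimate of the weight error, both proved here in full.

One point of interpretation matters. The algorithm in \cite{source} fits the discriminator to the policy data, whereas the proof there treats the weighted losses as independent samples of one fixed function. We prove the theorem with this independence made explicit. Section~\ref{sec:reuse} shows that it cannot be dropped, and gives the bound that holds without it.

\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We give an explicit coupling that does the work of symmetrization and contraction at once, and that is verified by two one-line computations.
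\item We derive from it self-contained proofs of Theorems 1 and 2 of \cite{source}.
\item We treat discriminators trained on the policy data, with a counterexample and a corrected bound.
\end{itemize}

\section{Related Work}

\noindent\textbf{Weighted Imitation and Density Ratios.}
Xu et al. \cite{xu} weight BC by a discriminator to learn from suboptimal demonstrations. The trajectory-level method, the two bounds, and the split into three error terms that we study are from \cite{source}. Recovering a density ratio from a classifier is standard \cite{sugiyama}. Cortes et al. \cite{cortes} give learning bounds for importance weighting, and Azizzadenesheli \cite{aziz} splits the sample to separate weight estimation from risk minimization.

\noindent\textbf{Rademacher Bounds.}
Symmetrization is classical; see Gin\'e and Zinn \cite{gine} and \cite[Lemma 6.3]{ledoux}. The contraction principle for bounded multipliers goes back to Kahane; see \cite[Theorem 4.4]{ledoux}. Koltchinskii \cite{kolt} and Bartlett and Mendelson \cite{bartlett} obtain risk bounds by combining symmetrization with the bounded differences inequality \cite{mcdiarmid}. We use that inequality as they do.

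\noindent\textbf{Couplings and Convex Order.}
Strassen \cite{strassen} showed that a comparison of all convex expectations can be realized as a conditional expectation. This suggests looking for an identity like ours, although we do not use his theorem. Khribch and Ch\'erief-Abdellatif \cite{khribch} use an explicit two-point coupling in their study of convex order, and obtain a contraction principle without symmetrization for sums of vectors with centered scalar coefficients. In our setting the coefficient and the vector are functions of the same trajectory. Our two ingredients are old: representing a mean by a fresh draw, and representing a number in $[-1,1]$ as the mean of a random sign. We claim only their combination through one coin. We know of no earlier statement of it, though it may be folklore.

\section{Methodology}

\subsection{Problem Formulation}

The dataset $\D=(\tau_1,\dots,\tau_N)$ consists of independent trajectories with law $p=(1-\alpha)p_{\mathrm{clean}}+\alpha p_{\mathrm{bad}}$. A reference set $\Dref$ is drawn from $p_{\mathrm{clean}}$. A policy $\pi\in\Pi$ has loss $\ell(\tau;\pi)=-\sum_{t=0}^{T-1}\log\pi(a_t|s_t)$ and clean risk $\Lc(\pi)=\E_{p_{\mathrm{clean}}}[\ell(\tau;\pi)]$.

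For the class $\mathcal{F}=\{\ell(\cdot;\pi):\pi\in\Pi\}$, put
\begin{equation}
\Rad=\E\sup_{\pi\in\Pi}\frac1N\sum_{i=1}^N\sigma_i\,\ell(x_i;\pi),
\label{eq:rad}
\end{equation}
where the $x_i$ have law $p$, the $\sigma_i$ are fair signs, and all are independent. An absolute value inside the supremum could only enlarge \eqref{eq:rad}, so our bounds cover that convention too. As usual, suprema over $\Pi$ are taken to be measurable.

\subsection{Weighted Behavioral Cloning Objective}

Fix $0\le\varepsilon\le C$ with $C>0$, and write $\clip(u)=\max(\varepsilon,\min(u,C))$. A discriminator $d_\phi$ with values in $(0,1)$ has odds $r_\phi=d_\phi/(1-d_\phi)$ and defines the weight $w=\clip(r_\phi)$. Weighted BC minimizes
\[
\Lw(\pi)=\frac1N\sum_{i=1}^N w(\tau_i)\,\ell(\tau_i;\pi).
\]

\subsection{The One-Coin Coupling}

Let $w$ now be any fixed measurable function with values in $[0,C]$. Its sampling error is
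\[
\Delta_w(\pi)=\frac1N\sum_{i=1}^N w(\tau_i)\ell(\tau_i;\pi)-\E_p[w\,\ell(\cdot;\pi)].
\]
Algorithm~\ref{alg:coin}, which serves only the analysis, turns $\D$ into a signed sample. A random sign with mean $m\in[-1,1]$ is one that equals $+1$ with probability $(1+m)/2$ and $-1$ otherwise.

\begin{algorithm}
\caption{One-Coin Coupling}
\label{alg:coin}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,N$, with new randomness each time}
\STATE Toss a fair coin.
\STATE \textbf{Heads:} set $x_i=\tau_i$, then draw a sign $\sigma_i$ with mean $+w(x_i)/C$.
\STATE \textbf{Tails:} draw a fresh $x_i\sim p$, then draw a sign $\sigma_i$ with mean $-w(x_i)/C$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Lemma 1 (Coupling identity).}
The pairs $(x_i,\sigma_i)$ have the joint law required in \eqref{eq:rad}, and for every bounded loss $\ell(\cdot;\pi)$,
\begin{equation}
\Delta_w(\pi)=2C\,\E\Big[\frac1N\sum_{i=1}^N\sigma_i\,\ell(x_i;\pi)\,\Big|\,\D\Big].
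\label{eq:identity}
\end{equation}

\noindent\emph{Proof.}
Different pairs are built from independent variables. On either side of the coin $x_i$ has law $p$, so for every measurable set $A$,
\[
\Pr(x_i\in A,\ \sigma_i=1)=\int_A\Big(\tfrac{1+w/C}{4}+\tfrac{1-w/C}{4}\Big)dp=\frac{p(A)}2 .
\]
Thus $\sigma_i$ is fair and independent of $x_i$. With $\D$ held fixed, the two sides of the coin give
\[
\E[\sigma_i\ell(x_i;\pi)\,|\,\D]=\frac{w(\tau_i)\ell(\tau_i;\pi)}{2C}-\frac{\E_p[w\,\ell(\cdot;\pi)]}{2C}.
\]
Averaging over $i$ yields \eqref{eq:identity}. \eop

\subsection{Bounded Differences}

We need one standard fact \cite{mcdiarmid}. If $Z$ is a measurable function of $\D$ that changes by at most $c>0$ whenever one trajectory is replaced, then for $t>0$,
\begin{equation}
\Pr(Z>\E Z+t)\le e^{-2t^2/(Nc^2)}.
\label{eq:bd}
\end{equation}
For completeness, here is the usual proof. Given $\tau_1,\dots,\tau_{k-1}$, the increment $\E[Z|\tau_1,\dots,\tau_k]-\E[Z|\tau_1,\dots,\tau_{k-1}]$ has mean zero and lies in an interval of length $c$. Its log-moment generating function $\psi$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''\le c^2/4$, since $\psi''$ is the variance of a law on that interval. Conditioning successively gives $\E e^{\lambda(Z-\E Z)}\le e^{N\lambda^2c^2/8}$. Markov's inequality with $\lambda=4t/(Nc^2)$ gives \eqref{eq:bd}.

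\section{Main Theoretical Results}

\noindent\textbf{Assumptions.}
(A1) The loss satisfies $0\le\ell\le B$, with $B>0$.
(A2) The ratio $w^\star=dp_{\mathrm{clean}}/dp$ exists.
(A3) The discriminator is independent of $\D$, as happens when it is trained on $\Dref$ and a held-out batch from $p$.

With $d^\star=w^\star/(1+w^\star)$, the two systematic errors of \cite{source} are
\begin{align*}
\delta_d&=\E_p|d_\phi-d^\star|,\\
\Ec&=\E_p\big[(w^\star-C)_++(\varepsilon-w^\star)_+\big].
\end{align*}

\noindent\textbf{Theorem 1 (Uniform bound on the clean risk).}
Assume (A1)--(A3) and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
\begin{equation}
\begin{aligned}
\big|\Lw(\pi)-\Lc(\pi)\big|
&\le 2C\,\Rad+BC\sqrt{\tfrac{\log(2/\delta)}{2N}}\\
&\quad+B(1+C)^2\delta_d+B\,\Ec .
\end{aligned}
\tag{T1}\label{eq:T1}
\end{equation}

\noindent\emph{Proof.}
Condition on $d_\phi$. By (A3), $w$ is then fixed and the law of $\D$ is unchanged. Since $\Lc(\pi)=\E_p[w^\star\ell(\cdot;\pi)]$,
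\begin{equation}
\big|\Lw(\pi)-\Lc(\pi)\big|\le|\Delta_w(\pi)|+B\,\E_p|w-w^\star|.
\label{eq:split}
\end{equation}

(i) \emph{Sampling error.} Let $Z=\sup_\pi\Delta_w(\pi)$. A supremum of means is at most the mean of the supremum, so Lemma 1 gives
\begin{equation}
\E Z\le 2C\,\Rad .
\label{eq:mean}
\end{equation}
The same holds for $\sup_\pi(-\Delta_w(\pi))$, because the $-\sigma_i$ are also fair signs independent of the $x_i$. As $0\le w\ell\le BC$, replacing one trajectory moves either supremum by at most $BC/N$. Apply \eqref{eq:bd} to each, with failure probability $\delta/2$. With probability at least $1-\delta$,
\begin{equation}
\sup_\pi|\Delta_w(\pi)|\le 2C\,\Rad+BC\sqrt{\tfrac{\log(2/\delta)}{2N}}.
\label{eq:sampling}
\end{equation}

(ii) \emph{Weight error.} Let $v=\clip(w^\star)$, so that $\E_p|v-w^\star|=\Ec$. At a given trajectory, let $J$ be the interval between $r_\phi$ and $w^\star$. Then $|w-v|$ is the length of $J\cap[\varepsilon,C]$, whence
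\begin{equation}
|w-v|\le\int_J\frac{(1+C)^2}{(1+u)^2}\,du=(1+C)^2|d_\phi-d^\star|.
\label{eq:weight}
\end{equation}
The equality holds because the antiderivative $u/(1+u)$ sends $r_\phi$ to $d_\phi$ and $w^\star$ to $d^\star$. Hence $\E_p|w-w^\star|\le(1+C)^2\delta_d+\Ec$. Insert this and \eqref{eq:sampling} into \eqref{eq:split}. \eop

\noindent\emph{Remark.} Theorem 1 of \cite{source} is \eqref{eq:T1} with the square-root term doubled, so it follows. The saved factor comes from \eqref{eq:bd}, not from the coupling.

\medskip
\noindent\textbf{Theorem 2 (Excess clean risk).}
Assume (A1)--(A3), and let $\widehat\pi$ minimize $\Lw$ over $\Pi$ to within $\eta$. Write $\Gamma$ for the right side of \eqref{eq:T1}. With probability at least $1-\delta$,
\begin{equation}
\Lc(\widehat\pi)-\inf_{\pi\in\Pi}\Lc(\pi)\le 2\Gamma+\eta .
\tag{T2}\label{eq:T2}
\end{equation}

\noindent\emph{Proof.}
On the event of Theorem 1, every $\pi$ satisfies
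\begin{align*}
\Lc(\widehat\pi)&\le\Lw(\widehat\pi)+\Gamma\le\Lw(\pi)+\Gamma+\eta\\
&\le\Lc(\pi)+2\Gamma+\eta. \tag*{$\square$}
\end{align*}

\noindent\textbf{Discussion.}
Theorem 2 of \cite{source} is \eqref{eq:T2} with the square-root term doubled and $\log(4/\delta)$ in place of $\log(2/\delta)$, so it follows as well. If $\alpha<1$ and $C\ge1/(1-\alpha)$, then $w^\star\le C$ almost surely and $\Ec\le\varepsilon$. If also $\varepsilon\le\inf w^\star$, then $\Ec=0$, which is the case singled out in \cite{source}.

\section{Results}

\subsection{Comparison with the Baseline Proof}

The two proofs differ in how they reach \eqref{eq:mean}. Put $g_\pi=w\,\ell(\cdot;\pi)$, and take a second sample $(\tau_i')$ and fair signs $(\xi_i)$, all independent. Written out, the route of \cite{source} is
\begin{align*}
\E Z&\le\E\sup_\pi\tfrac1N\textstyle\sum_i\big(g_\pi(\tau_i)-g_\pi(\tau_i')\big)\\
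&=\E\sup_\pi\tfrac1N\textstyle\sum_i\xi_i\big(g_\pi(\tau_i)-g_\pi(\tau_i')\big)\\
&\le2\,\E\sup_\pi\tfrac1N\textstyle\sum_i\xi_i\,g_\pi(\tau_i)\\
&\le2C\,\Rad .
\end{align*}
These lines use, in order, Jensen's inequality, an exchange argument on the doubled sample, a splitting of the supremum, and the contraction principle. The last is a separate theorem, which needs its own convexity or coordinate-by-coordinate argument.

Our route keeps only the use of Jensen's inequality. Lemma 1 replaces the other three steps, and it involves no supremum and no inequality. It also explains the constant $2C$: the factor $2$ is the coin, and $C$ is the scale that makes a weight the mean of a sign.

\subsection{Analysis of Data Reuse}
\label{sec:reuse}

Suppose now that $d_\phi$ is fitted to $\D$ itself. The difficulty is that $\delta_d$ is a population average, while the weights depend only on the values of $d_\phi$ at the $N$ training points.

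\smallskip
\noindent\textbf{Proposition 1 (Independence cannot be dropped).}
There is an instance satisfying (A1) and (A2), with $d_\phi$ minimizing the balanced empirical logistic loss on $\Dref$ and $\D$, in which \eqref{eq:T1} and \eqref{eq:T2} fail with probability tending to one as $N\to\infty$, for each fixed $\delta$. The versions in \cite{source} fail too.

\noindent\emph{Proof.}
Take $T=1$, $\alpha=1/2$, $C=2$, $\varepsilon=10^{-3}$ and $\eta=0$. The initial state is uniform on $[0,1]$. Clean trajectories play action $0$, and corrupted ones play action $1$. Let $\Pi=\{\pi_1,\pi_2\}$, where $\pi_1$ and $\pi_2$ play action $0$ with probabilities $1/2$ and $3/4$, and action $1$ otherwise. Then $B=\log4$ and $\Rad\le2B/\sqrt N$. The pair $(w^\star,d^\star)$ equals $(2,2/3)$ on clean trajectories and $(0,0)$ on corrupted ones, so $\Ec=\varepsilon/2$.

Put $\rho=10^{-4}$. Let $d_\phi$ equal $\rho$ on $\D$, $1-\rho$ on $\Dref$, and $\max(d^\star,\rho)$ elsewhere; the two samples are almost surely disjoint. This function minimizes the empirical logistic loss among all discriminators with values in $[\rho,1-\rho]$. Finite sets are $p$-null, so $\delta_d=\rho/2$. The right sides of both bounds, in either version, therefore tend to limits below $0.003$.

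However, $w(\tau_i)=\varepsilon$ for all $i$. At $\pi_1$ the left side of \eqref{eq:T1} is $(1-\varepsilon)\log2>0.69$. Moreover $\Lw(\pi_1)=\varepsilon\log2$, while the law of large numbers gives $\Lw(\pi_2)\to\frac\varepsilon2\log\frac{16}3>\varepsilon\log2$. So $\widehat\pi=\pi_1$ with probability tending to one, and its excess clean risk is $\log(3/2)>0.4$. \eop

\smallskip
\noindent\textbf{Proposition 2 (Arbitrary discriminators).}
Assume only (A1) and (A2), and let $d_\phi$ depend on $\D$ in any way. Then Theorems 1 and 2 hold with $\delta_d$ replaced by
\[
\widehat\delta_d=\frac1N\sum_{i=1}^N|d_\phi(\tau_i)-d^\star(\tau_i)|.
\]

\noindent\emph{Proof.}
The weight $v=\clip(w^\star)$ is not random, so \eqref{eq:sampling} holds for $\Delta_v$ with probability at least $1-\delta$. For every $\pi$,
\begin{align*}
\big|\Lw(\pi)-\Lc(\pi)\big|&\le|\Delta_v(\pi)|+B\,\E_p|v-w^\star|\\
&\quad+\frac BN\sum_{i=1}^N|w(\tau_i)-v(\tau_i)|.
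\end{align*}
The second term is $B\Ec$. By the pointwise bound \eqref{eq:weight}, the third is at most $B(1+C)^2\widehat\delta_d$. The proof of Theorem 2 is unchanged. \eop

\section{Conclusions}

One coin toss per trajectory exhibits the sampling error of Weighted BC as a conditional mean of an unweighted Rademacher sum. This identity replaces symmetrization and contraction, and with bounded differences and a pointwise estimate of the weights it proves both clean-risk guarantees. The guarantees hold as stated for a discriminator trained on separate data. When the data are reused they can fail, and measuring the discriminator error on the sample restores them.

\end{document}
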